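# Order-independent prediction: a de Finetti theorem for perfectly mixable games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulative log loss of a Bayesian mixture of iid models does not depend on the order of the data. The Aggregating Algorithm extends the Bayesian mixture to other loss functions but loses this property. We ask which strategies keep it. In every strictly proper, perfectly mixable game with finitely many outcomes, an order-independent strategy turns out to have a prior and to satisfy the Aggregating Algorithm's loss bound for that prior. In smooth binary games, including the square-loss game, every prior belongs to exactly one order-independent strategy; the log-loss case is de Finetti's theorem. One of these strategies has square-loss regret $(1-\bar y^2)\ln T+O(1)$ on every sequence of $T$ signs with mean $\bar y$. In linear regression, by contrast, order independence forces linear regret.

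## 1 Introduction

### 1.1 Problem

Statistical procedures are often judged by the loss they accumulate when predicting the observations one at a time. Many data sets, however, have no meaningful order, and then the verdict should not depend on the order we happen to choose. For the log loss this requirement is well understood: by de Finetti's theorem, the strategies that meet it are precisely the Bayesian mixtures of iid models.

Vovk [16] presents the Aggregating Algorithm (AA) as the counterpart of the Bayesian mixture for other loss functions. It works in two stages. The Aggregating Pseudo-Algorithm, with prior $\mu$ and learning rate $\eta$, suffers the loss

$$-\frac1\eta\ln\int e^{-\eta L_\theta}\,\mu(d\theta),\tag{1}$$

where $L_\theta$ is the cumulative loss of expert $\theta$. For constant experts (1) is order-independent, but it is not in general the loss of a permitted strategy. The second stage substitutes permitted predictions, and this can destroy order independence. For example, the regression algorithm AAR of [16], with $a=1$ and all signals equal to 1, loses $133/36$ on the responses $(1,1,-1)$ and $136/36$ on $(1,-1,1)$.

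Our problem is therefore: **describe all strategies that make permitted predictions for ever and whose cumulative loss never depends on the order of the data.**

### 1.2 The square-loss game

Take outcomes in $\{0,1\}$, predictions in $[0,1]$, and the square loss. Order independence means that the prediction is a function $p(k,m)$ of the numbers of ones and zeros seen so far, and that

$$p(k,m)=p(k,m+1)+\tfrac12\left(p(k+1,m)^2-p(k,m+1)^2\right).\tag{2}$$

Constants solve (2), but it is not obvious that any solution learns from the data. In the log-loss game the corresponding condition is linear in the probabilities of sequences, so solutions can be mixed. Equation (2) offers no such operation.

Nevertheless, we will see that the solutions of (2) are in natural one-to-one correspondence with the probability distributions $\mu$ on $[0,1]$. Moreover, the loss of the solution corresponding to $\mu$ never exceeds (1), with the best learning rate.

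### 1.3 This paper

Section 2 shows, for any finite number of outcomes, that order independence implies the AA's bound. Section 3 states the classification for binary games, a sharp regret bound, and a negative result for regression; Section 4 proves them. Section 5 reviews earlier work, and Section 6 discusses limitations.

## 2 Order-independent strategies

### 2.1 Games and strategies

Let $\Omega$ be a finite set of outcomes and $\Gamma$ the set of probability distributions on $\Omega$. The loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$ is continuous in its second argument. Put $\lambda(p,q)=\sum_\omega p(\omega)\lambda(\omega,q)$, with $0\cdot\infty=0$. We assume that the game is

- ⋄ *strictly proper*: $\lambda(p,p)<\lambda(p,q)$ whenever $q\ne p$;
- ⋄ *$\eta$-mixable* for some $\eta>0$: for each distribution $\nu$ on $\Gamma$ there is $\gamma\in\Gamma$ with $e^{-\eta\lambda(\omega,\gamma)}\ge\int e^{-\eta\lambda(\omega,q)}\nu(dq)$ for all $\omega$.

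Write $H(p)=\lambda(p,p)$ and $d(p,q)=\lambda(p,q)-H(p)$.

A *strategy* is a map $p:\Omega^*\to\Gamma$. Its *loss process* is

$$L(\omega_1\dots\omega_T)=\sum_{t=1}^T\lambda(\omega_t,p(\omega_1\dots\omega_{t-1})).$$

We identify strategies that have the same loss process. A strategy is *order-independent* if $L$ depends only on the vector $n\in\mathbb N^\Omega$ of counts, where $\mathbb N=\{0,1,\dots\}$. An example is the constant strategy $\theta\in\Gamma$, with $L_\theta(n)=\sum_\omega n(\omega)\lambda(\omega,\theta)$.

We call $n$ a *node* and the sum $|n|$ of its components its *level*. The node is *live* if $L(n)<\infty$. By strict propriety, the prediction $p(n)$ at a live node is determined by

$$L(n+e_\omega)=L(n)+\lambda(\omega,p(n)),\qquad\omega\in\Omega,$$

where the $e_\omega$ are the unit vectors. If $v$ is live, the *shift* $L(v+\cdot)-L(v)$ is again an order-independent strategy.

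Each strategy defines a distribution $P$ on $\Omega^\infty$, whose conditional probabilities are the strategy's predictions. We write $\mathbf E$ for expectation under $P$, and $n_t$ for the counts of the first $t$ outcomes. The loss at every trial is finite $P$-almost surely. Note that $P$ is not assumed to be exchangeable. The objects belonging to a second strategy are denoted $p',L',P'$.

### 2.2 The prior of a strategy

The first lemma is known [4].

**Lemma 1** *For any two strategies, $e^{\eta(L-L')}$ is a $P$-supermartingale.*

**Proof** Let $p$ and $q$ be the two predictions at some trial. For $p(\omega)>0$ put $r_\omega=e^{\eta(\lambda(\omega,p)-\lambda(\omega,q))}$. Mixing $p$ and $q$ with weights $1-\alpha$ and $\alpha$ gives $\gamma$ with

$$\lambda(\omega,\gamma)\le\lambda(\omega,p)-\eta^{-1}\ln(1-\alpha+\alpha r_\omega).$$

Since $\lambda(p,\gamma)\ge\lambda(p,p)$, we have $\sum p(\omega)\ln(1-\alpha+\alpha r_\omega)\le0$. Dividing by $\alpha$ and letting $\alpha\to0$ gives $\sum p(\omega)r_\omega\le1$. ∎

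**Lemma 2** *Let $L$ and $L'$ be order-independent. Then, $P$-almost surely, $p(n_t)$ and $n_t/t$ converge to the same limit $\theta_\infty\in\Gamma$, the limits*

$$\ell(v)=\lim_{t\to\infty}\bigl(L'(n_t+v)-L(n_t)\bigr)\in(-\infty,\infty]$$

*exist for all nodes $v$, and $\ell(v)=\ell(0)+L_{\theta_\infty}(v)$.*

**Proof** If $L'(v)=\infty$, then $\ell(v)=\infty$. Otherwise $\ell(v)$ exists by Lemma 1, applied to the shift of $L'$, and the convergence of nonnegative supermartingales.

Suppose $\ell(v)<\infty$. Then $\lambda(\omega,p'(n_t+v))\to\ell(v+e_\omega)-\ell(v)$ for each $\omega$. The map $p\mapsto\lambda(\cdot,p)$ is a continuous injection on a compact set, so $p'(n_t+v)$ converges to some $\theta_v$. The case $L'=L$, $v=0$ shows that $p(n_t)$ has a limit $\theta_\infty$. The martingale law of large numbers then gives $n_t/t\to\theta_\infty$.

The increments of the convergent sequence defining $\ell(v)$ tend to zero:

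$$\lambda(\omega_{t+1},p'(n_t+v))-\lambda(\omega_{t+1},p(n_t))\to0.$$

Every $\omega$ with $\theta_\infty(\omega)>0$ occurs infinitely often, so $\lambda(\omega,\theta_v)=\lambda(\omega,\theta_\infty)$ for these $\omega$. Strict propriety gives $\theta_v=\theta_\infty$. Hence $\ell(v+e_\omega)=\ell(v)+\lambda(\omega,\theta_\infty)$ for all $\omega$. This also holds when $\ell(v)=\infty$, and induction on $|v|$ completes the proof. ∎

The *prior* of an order-independent strategy is the distribution of $\theta_\infty$ under $P$.

**Theorem 1** *An order-independent strategy with prior $\mu$ satisfies, at every node $v$,*

$$L(v)\le-\frac1\eta\ln\int_\Gamma e^{-\eta L_\theta(v)}\mu(d\theta).\tag{3}$$

**Proof** By Lemma 1, $\mathbf E\,e^{-\eta(L(n_t+v)-L(n_t))}\le e^{-\eta L(v)}$; both sides vanish if $v$ is not live. By Lemma 2, the random variable on the left converges to $e^{-\eta L_{\theta_\infty}(v)}$. Apply Fatou's lemma. ∎

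Although the proof uses $P$, inequality (3) holds for every individual sequence. In the log-loss game it says that $P$ gives each finite sequence at least the probability given by the Bayesian mixture. Both are probability distributions, so they coincide, which is de Finetti's theorem.

### 2.3 Regular binary games

Now let $\Omega=\{0,1\}$, and identify a prediction with the probability of 1. Write $A(p)=\lambda(0,p)$ and $B(p)=\lambda(1,p)$. The game is *regular* if

$$A(p)=\int_0^p r\,w(r)\,dr,\qquad B(p)=\int_p^1(1-r)\,w(r)\,dr,$$

where $w$ is positive and continuously differentiable on $(0,1)$ and $\eta\,r(1-r)w(r)\le1$. The last condition says that the curve $(e^{-\eta A},e^{-\eta B})$ is concave, so it is equivalent to $\eta$-mixability [7]. Nothing else is assumed at the endpoints, and the losses may be unbounded. Three games of [16] are regular:

- ⋄ the binary log-loss game, with $w(r)=1/(r(1-r))$ and $\eta=1$;
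- ⋄ the restricted square-loss game, with responses $y=2\omega-1$, predictions $\gamma=2p-1$, $w=8$ and $\eta=1/2$;
- ⋄ after a change of parameter, the binary Hellinger game with degenerate outcomes, with $w(r)=2(r^2+(1-r)^2)^{-3/2}$.

In a regular game $H$ is continuous, $H''=-w$, and $d(p,q)=\int_p^q(r-p)w(r)\,dr$. For each compact interval $I\subset(0,1)$ there are therefore positive constants with

$$d(p,q)\ge c_I(p-q)^2\quad(p\in I,\ q\in[0,1]),\qquad d(p,q)\le C_I(p-q)^2\quad(p,q\in I).\tag{4}$$

We write nodes as $n=(k,m)$, where $k$ counts the ones. Put $f(n)=k/|n|$ and $f_t=f(n_t)$. The *regret* is

$$R(n)=L(n)-\min_\theta L_\theta(n)=L(n)-|n|H(f(n)).$$

## 3 Binary games: results

### 3.1 Classification

**Theorem 2** *In a regular binary game, every probability distribution $\mu$ on $[0,1]$ is the prior of exactly one order-independent strategy $L^\mu$. If $\mu_j\to\mu$ weakly, then $L^{\mu_j}(n)\to L^\mu(n)$ for all $n$.*

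Together, Theorems 1 and 2 show that for constant experts order independence costs nothing in the AA's guarantee. For instance, any $N$ constant experts can be merged in an order-independent way with regret at most $\eta^{-1}\ln N$. Order independence also removes the freedom that the AA has in its substitution function: the prior determines the strategy.

### 3.2 Regret and comparison with the AAR

**Theorem 3** *Suppose $w$ extends to a positive $C^2$ function on $[0,1]$, and put $\psi(r)=r(1-r)w(r)/2$. There is an order-independent strategy with*

$$R(n)=\psi(f(n))\ln|n|+O(1),\tag{5}$$

*uniformly in $n\ne0$. Conversely, take any strategy, order-independent or not, and any nonempty open interval $J\subset[0,1]$. There is an infinite sequence with limiting frequency in $J$ on which that strategy's regret after $T$ trials is at least $\psi(f_T)\ln T-O(1)$.*

In the restricted square-loss game, (5) reads $(1-\bar y^2)\ln T+O(1)$, where $\bar y$ is the mean response. The same expression, with the true mean in place of $\bar y$, appears in [16, Subsection 3.3] as the expected regret of the maximum likelihood estimator on iid data. Here it is attained on every sequence, without knowledge of $T$.

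The AAR does not attain it. With all signals equal to 1, it predicts $\gamma_t=(y_1+\dots+y_{t-1})/(a+t)$. By induction on $T$, its loss exceeds $\min_\theta\left(\sum_t(y_t-\theta)^2+a\theta^2\right)$ by

$$\sum_{t=1}^T\left(\frac1{a+t}-\frac{\gamma_t^2}{a+t-1}\right),$$

a sum of nonnegative terms. If the first $T/\ln T$ responses alternate, the sum is at least $\ln T-\ln\ln T-O(1)$, whatever follows. So in the worst order the AAR's coefficient is 1 for every limiting value of $\bar y$.

### 3.3 Regression

Suppose that at each trial Statistician sees a signal $x_t\in(0,1)$, predicts $\gamma_t\in[-1,1]$, observes $y_t\in\{-1,1\}$, and loses $(y_t-\gamma_t)^2$. Her strategy is order-independent if her cumulative loss is invariant under permutations of the pairs $(x_t,y_t)$.

**Theorem 4** *For each order-independent strategy there is $c>0$ such that, for every sufficiently large $T$, some sequence of $T$ pairs satisfies*

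$$\sum_{t=1}^T(y_t-\gamma_t)^2\ge\min_{\theta\in\{-1,1\}}\sum_{t=1}^T(y_t-\theta x_t)^2+cT.$$

The AA has regret at most $2\ln2$ against these two experts. Thus the AAR's dependence on the order of the data is unavoidable in regression.

## 4 Binary games: proofs

### 4.1 Monotonicity

At a node $n$ we abbreviate $p=p(n)$, $p_0=p(n+e_0)$, $p_1=p(n+e_1)$ and $q=p(n+e_0+e_1)$. If $n+e_0+e_1$ is live, comparing the two routes to it gives

$$\kappa(n):=\int_{p_0}^{p}(1-r)w(r)\,dr=\int_p^{p_1}r\,w(r)\,dr.\tag{6}$$

**Lemma 3** *Every order-independent strategy is monotone: $p_0\le p$ if $n+e_0$ is live, and $p\le p_1$ if $n+e_1$ is live.*

**Proof** If either inequality fails, then $p_0>0$ or $p_1<1$, respectively, so $n+e_0+e_1$ is live. By (6), $p_1<p<p_0$ and $\kappa(n)<0$. Put $c(n)=-\kappa(n)$ at such nodes and $c(n)=0$ elsewhere.

Let $c(n)>0$, and let $b$ be the point of $[p_1,p_0]$ nearest to $q$. Monotonicity fails at $n+e_1$ if $q>p_1$, and at $n+e_0$ if $q<p_0$. Hence

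$$c(n+e_1)\ge\int_{p_1}^b(1-r)w\,dr,\qquad c(n+e_0)\ge\int_b^{p_0}rw\,dr.$$

Averaging with weights $b$ and $1-b$, we obtain

$$\max_\omega c(n+e_\omega)\ge\int_{p_1}^{p_0}\max\{b(1-r),(1-b)r\}\,w\,dr.$$

By (6), $c(n)=\int_{p_1}^p(1-b)rw\,dr+\int_p^{p_0}b(1-r)w\,dr$. Subtraction gives

$$\max_\omega c(n+e_\omega)-c(n)\ge\int_{p_1}^p(b-r)^+w\,dr+\int_p^{p_0}(r-b)^+w\,dr\ge\min\{d(p,p_0),d(p,p_1)\}.$$

Now $c(n)=A(p)-A(p_1)=B(p)-B(p_0)$. So the condition $c(n)\ge c_0>0$ confines $p$ to a compact subset of $(0,1)$, bounds $c(n)$ from above, and keeps $p_0$ and $p_1$ away from $p$, all in terms of $c_0$ alone. By (4), some successor of $n$ then has $c$ larger by a fixed positive amount. Repeating this step contradicts the upper bound. ∎

One consequence is that certainty is permanent:

$$p(n)=\theta\in\{0,1\}\text{ at a live node }n\ \Longrightarrow\ L(n+v)=L(n)+L_\theta(v)\text{ for all }v.\tag{7}$$

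Indeed, if $p=0$, then $p_0=0$ by Lemma 3, and $p_1=0$ by (6) whenever $n+e_1$ is live. Now use induction. The case $p=1$ is symmetric.

We will also use order-independent strategies with a finite *horizon* $T$, which predict only at levels below $T$. For these, monotonicity is an additional assumption.

**Lemma 4** *Consider a monotone order-independent strategy with horizon $T\le\infty$, and let $1\le t<T$.*

*(a) At each live node $n$ of level $t$, $R(n)\ge t\,d(f(n),p(n))$.*

*(b) If all nodes are live and $|n|=|n'|=t$, then $R(n')\le R(n)+t\,d(f(n'),p(n))$.*

*(c) $\mathbf E\,e^{\eta R(n_t)}\le t+1$.*

**Proof** (a) We show by induction that $L(n)\ge L_\theta(n)$ whenever $p(n-e_1)\le\theta\le p(n-e_0)$, omitting a condition if its node does not exist. Taking $\theta=p(n)$ then gives (a).

On the two axes the claim follows directly from monotonicity. Off the axes, suppose $p(n-e_0-e_1)\ge\theta$. Then $n-e_1$ satisfies the hypothesis, and

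$$L(n)=L(n-e_1)+B(p(n-e_1))\ge L_\theta(n-e_1)+B(\theta)=L_\theta(n).$$

Otherwise argue in the same way with $n-e_0$.

(b) We have $L(k+1,m-1)-L(k,m)=(B-A)(p(k,m-1))$, which is nonincreasing in $k$ along a level. Also $p(n-e_1)\le p(n)\le p(n-e_0)$. So $L-L_{p(n)}$ attains its maximum over level $t$ at $n$, where it is at most $R(n)$.

(c) Apply Lemma 1 to each term of $e^{\eta R(n_t)}\le\sum_{j=0}^te^{\eta(L-L_{j/t})(n_t)}$. ∎

### 4.2 Existence in Theorem 2

Regard strategies as points of the compact space $[0,1]^{\Omega^*}$, extending them arbitrarily beyond their horizons.

**Lemma 5** *Take monotone order-independent strategies with horizons $T_j\to\infty$. Let $\mu_j$ be the distribution of $f_{T_j}$ under the $j$th strategy, or its prior if $T_j=\infty$. If $\mu_j\to\mu$ weakly, every limit point of these strategies is order-independent and has prior $\mu$.*

**Proof** The loss and the probability of a finite sequence are continuous in the strategy. In particular, order independence passes to the limit.

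Let $\varphi\in C^2[0,1]$ be constant near each endpoint. Since $f_{t+1}-f_t=(\omega_{t+1}-f_t)/(t+1)$, Taylor's formula, (4) and Lemma 4(a,c) give, for $t<T_j$,

$$|\mathbf E_j\varphi(f_{t+1})-\mathbf E_j\varphi(f_t)|\le\frac Ct\sqrt{\mathbf E_j\,d(f_t,p(n_t))}+\frac C{t^2}\le C'\,\frac{\sqrt{\ln(t+1)}}{t^{3/2}}.$$

The constants depend only on $\varphi$ and the game. Hence $|\mathbf E_j\varphi(f_t)-\int\varphi\,d\mu_j|=O(\sqrt{\ln(t+1)/t})$, uniformly in $j$. Let $j\to\infty$ along the convergent subsequence, and then let $t\to\infty$. The prior of the limit agrees with $\mu$ on all such $\varphi$, and these are dense in $C[0,1]$. ∎

Let $\Theta\subseteq[0,1]$ be compact, with $A$ and $B$ finite on its convex hull $I$, and let $g:\Theta\to\mathbb R$ be continuous. Define

$$F(n)=\min_{\theta\in\Theta}\bigl(L_\theta(n)+g(\theta)\bigr),\qquad|n|=T,\tag{8}$$

$$F(n)=\min_{r\in[0,1]}\bigl(rF(n+e_1)+(1-r)F(n+e_0)-H(r)\bigr),\qquad|n|<T.\tag{9}$$

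**Lemma 6** *The minimum in (9) is attained at a unique point $p(n)$, which lies in $I$. These points form a monotone order-independent strategy with horizon $T$ and loss process $F-F(0)$.*

**Proof** The function $u=A-B$ is continuous and strictly increasing. Suppose $F(n+e_0)-F(n+e_1)=u(p)$ with $p\in I$. Then $F(n+e_\omega)=V+\lambda(\omega,p)$ for some $V$, and the expression minimized in (9) is $V+d(r,p)$. So $p(n)=p$ and $F(n)=V$.

For $|n|=T-1$ these differences lie in $u(I)$ and are nondecreasing in $k$, because (8) is a minimum of affine functions of $k$ with slopes $-u(\theta)$. At lower levels, assume inductively that $p_0\le p_1$. Then

$$F(n+e_0)-F(n+e_1)=A(p_1)-B(p_0)\in[u(p_0),u(p_1)].$$

Hence $p_0\le p(n)\le p_1$, and the predictions are again nondecreasing along the level. ∎

Let $\mu=\sum_{i=1}^Nm_i\delta_{\theta_i}$, with $m_i>0$ and distinct $\theta_i\in(0,1)$. Apply Lemma 6 with $\Theta=\{\theta_1,\dots,\theta_N\}$ and $g(\theta_i)=g_i$, and write $V(g)=F(0)$.

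Recursion (9) preserves inequalities and is solved by $L_{\theta_i}+g_i$, so $V(g)\le\min_ig_i$. The continuous function $V(g)-\sum m_ig_i$ is unchanged when a constant is added to $g$, and it is at most $-\sum_im_i(g_i-\min_jg_j)$. It therefore attains its maximum. Choose $g$ to be a maximizer.

Let $S_i$ be the set of nodes of level $T$ at which $\theta_i$ attains the minimum in (8). Since the minimizer in (9) is unique, $F(n)$ is a differentiable function of $(F(n+e_1),F(n+e_0))$, with gradient $(p(n),1-p(n))$. By the chain rule, the derivative of $F(0)$ with respect to a terminal value $F(n)$ is $P(n_T=n)$.

Lowering $g_i$ by a small $h>0$ lowers the terminal values by $h$ on $S_i$ and leaves the others unchanged. The maximized function changes by $h(m_i-P(n_T\in S_i))+o(h)$. Thus

$$P(n_T\in S_i)\ge m_i.\tag{10}$$

On $S_i$ we have $L_{\theta_i}-L=V(g)-g_i\le0$. The martingales

$$(L_{\theta_i}-L)(n_t)-\sum_{s<t}d(p(n_s),\theta_i),\qquad tf_t-\sum_{s<t}p(n_s)$$

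have increments bounded independently of $T$. With probability $1-o(1)$, both are at most $T^{2/3}$ in absolute value at $t=T$. If also $n_T\in S_i$, then (4) gives $\sum_{s<T}(p(n_s)-\theta_i)^2=O(T^{2/3})$, and so $f_T=\theta_i+O(T^{-1/6})$.

By (10), the distribution of $f_T$ converges to $\mu$ as $T\to\infty$. Lemma 5 now provides a strategy with prior $\mu$. Priors of this form are weakly dense, so Lemmas 3 and 5 provide a strategy for every prior. ∎

### 4.3 Comparison with the Bayesian mixture

Let $Q_\theta$ be the iid Bernoulli distribution with parameter $\theta$, and let $Q=\int Q_\theta\,\mu(d\theta)$. The main step towards uniqueness is that $P$ is almost exchangeable.

**Lemma 7** *Let an order-independent strategy have prior $\mu$ with $\mu((0,1))>0$. Then all nodes are live, and the restriction of $P$ to $\{0<\theta_\infty<1\}$ is absolutely continuous with respect to $Q$.*

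**Proof** All nodes are live by (3). A sequence with limiting frequency in $(0,1)$ enters every quadrant $n+\mathbb N^2$, so (7) and Lemma 2 show that $0<p(n)<1$ everywhere. Put $\epsilon_t=t^{-4/9}$.

*Step 1: typical sequences.* By Lemma 4(c) and the Borel–Cantelli lemma, $R(n_t)=O(\ln t)$ almost surely. On $\{0<\theta_\infty<1\}$, Lemma 4(a) then gives $p(n_t)-f_t=O(\epsilon_t)$. In the identity

$$\theta_\infty-f_t=\sum_{s\ge t}\frac{p(n_s)-f_s}{s+1}+\sum_{s\ge t}\frac{\omega_{s+1}-p(n_s)}{s+1},\tag{11}$$

the first sum is therefore $O(\epsilon_t)$. So is the second, almost surely, by the Hoeffding–Azuma inequality and Borel–Cantelli. Thus, up to a null set, $\{0<\theta_\infty<1\}$ is the union over integers $M\ge2$ of the events

$$E_M=\Bigl\{\tfrac1M\le\theta_\infty\le1-\tfrac1M;\ \ R(n_t)\le Mt\epsilon_t^2\text{ and }|f_t-\theta_\infty|\le M\epsilon_t\text{ for all }t\ge1\Bigr\}.$$

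Fix $M$ and a sequence in $E_M$, with limit $\theta$. The *tube* $U_K$ consists of $0$ and the nodes with $|f(n)-\theta|\le K\epsilon_{|n|}$. Below, the constants $C$ and the meaning of "large $t$" depend only on the game, the strategy, $M$ and $K$.

*Step 2: predictions in the tube.* For large $t$, Lemma 4(a) gives $|p(n_t)-\theta|\le C\epsilon_t$. If $n\in U_K$ has level $t$, Lemma 4(b) and (4) give $R(n)\le Ct\epsilon_t^2$. Applying Lemma 4(a) again,

$$|p(n)-\theta|\le C\epsilon_t.\tag{12}$$

Put $\Delta(n)=p_1-p_0\ge0$. Sums of $\Delta$ along a level telescope, so

$$\sum_{n\in U_K,\ |n|=t}\Delta(n)\le C\epsilon_t.\tag{13}$$

*Step 3: a pointwise bound on $\kappa$.* We have $p,q\in[p_0,p_1]$ and, by (6),

$$\kappa(n)=\theta\int_{p_0}^p(1-r)w\,dr+(1-\theta)\int_p^{p_1}rw\,dr,$$

$$\theta\kappa(n+e_1)+(1-\theta)\kappa(n+e_0)=\theta\int_q^{p_1}(1-r)w\,dr+(1-\theta)\int_{p_0}^qrw\,dr.$$

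In a tube, (12) shows that both right-hand sides equal $(1+O(\epsilon_t))\,\theta(1-\theta)\int_{p_0}^{p_1}w\,dr$. Hence

$$\kappa(n)\le(1+C\epsilon_t)\bigl(\theta\kappa(n+e_1)+(1-\theta)\kappa(n+e_0)\bigr).$$

Start from $n\in U_K$ of large level $t$, and iterate this inequality $N=\lceil1/\epsilon_t\rceil$ times. All nodes involved lie in $U_{2K+2}$, and the accumulated factor is bounded. The binomial probabilities are at most $CN^{-1/2}$, and $\kappa\le C\Delta$. So (13) gives

$$\kappa(n)\le CN^{-1/2}\sum_{|v|=N}\Delta(n+v)\le C\epsilon_t^{3/2}.\tag{14}$$

*Step 4: the effect of a transposition.* Replacing 01 by 10 immediately after the node $n$ changes the log-probability of a sequence by

$$\rho(n)=\ln\frac{p(1-p_1)}{(1-p)p_0}=\int_{p_0}^p\frac{dr}r-\int_p^{p_1}\frac{dr}{1-r}.$$

Put $h(r)=1/(r(1-r)w(r))$. By (6) and the mean value theorem, $\rho(n)=\kappa(n)(h(r_0)-h(r_1))$ for some $r_0,r_1\in[p_0,p_1]$. As $h$ is locally Lipschitz, $|\rho|\le C\kappa\Delta$ at large levels of the tube.

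By (13) and (14), the sum of $|\rho|$ over level $t$ of $U_K$ is at most $C\epsilon_t^{5/2}=Ct^{-10/9}$. The finitely many remaining levels contribute a bounded amount, so

$$\sum_{n\in U_K}|\rho(n)|\le C.$$

Consider two paths in $U_K$ from $0$ to the same node. One can be turned into the other by adjacent transpositions, using each lattice square between them once. The corners of these squares lie in $U_K$. Hence the probabilities of the two paths differ by a factor of at most $e^C$.

*Step 5: symmetrization.* Permute the first $T$ terms of our sequence uniformly at random, and let $\tilde f_t$ be the new frequencies. Hoeffding's inequality for sampling without replacement [12] bounds the probability of $|\tilde f_t-f_T|>b\epsilon_t$ by $2\exp(-2b^2t^{1/9})$. For a suitable absolute constant $b$, these bounds sum to at most $1/2$. So at least half of the permuted paths stay in $U_{M+b}$.

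Let $\bar P_T$ be the average of the distribution of $(\omega_1,\dots,\omega_T)$ over all permutations. By Step 4, $P(s)\le C\bar P_T(s)$ for each prefix $s$ of length $T$ of a sequence in $E_M$. Thus $P(E_M\cap G)\le C\bar P_T(G)$ for each cylinder set $G$ and all large $T$.

Since $f_T\to\theta_\infty$, we have $\bar P_T(G)\to Q(G)$. Therefore $P(E_M\cap\cdot)\le CQ$ on cylinder sets, and hence on all Borel sets. Take the union over $M$. ∎

### 4.4 Uniqueness in Theorem 2

Let $L$ and $L'$ have the same prior $\mu$, and put $Z_t=e^{\eta(L-L')(n_t)}$. By Lemma 1, $Z_t$ is a $P$-supermartingale and $1/Z_t$ is a $P'$-supermartingale. We will construct a Borel function $z:[0,1]\to[0,\infty]$ such that

$$\lim Z_t\ge z(\theta_\infty)\quad P\text{-a.s.},\qquad\lim\frac1{Z_t}\ge\frac1{z(\theta_\infty)}\quad P'\text{-a.s.},\tag{15}$$

where $\theta_\infty$ is the limiting frequency.

*The interior.* Suppose $\mu((0,1))>0$. The variable $\limsup Z_t$ is invariant under finite permutations of the outcomes. By the Hewitt–Savage zero-one law [11], it is $Q_\theta$-almost surely equal to its $Q_\theta$-expectation, which we call $z(\theta)$. Hence $\limsup Z_t=z(\theta_\infty)$ holds $Q$-almost surely. By Lemma 7, it also holds $P$- and $P'$-almost surely on $\{0<\theta_\infty<1\}$. This gives (15) there.

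*The endpoints.* Suppose $\mu\{0\}>0$. By (3), the limits $\Lambda=\lim_mL(0,m)$ and $\Lambda'=\lim_mL'(0,m)$ are finite. Whenever $\lim_mL(k,m)$ is finite, $A(p(k,m))\to0$, and so $p(k,m)\to0$. Induction on $k$ gives

$$\lim_mL(k,m)=\Lambda+kB(0),$$

and similarly for $L'$.

Write $n_t=(k_t,m_t)$. The prior of the shift of $L$ at $n_t$ has mass $\pi_t=P(\theta_\infty=0\mid\omega_1,\dots,\omega_t)$ at 0. Apply (3) to this shift and to longer and longer runs of zeros. We obtain

$$\Lambda+k_tB(0)-L(n_t)\le\eta^{-1}\ln(1/\pi_t).$$

By Lévy's zero-one law, $\pi_t\to1$ almost surely on $\{\theta_\infty=0\}$. Since $L'(n_t)\le\Lambda'+k_tB(0)$, we have $(L-L')(n_t)\ge\Lambda-\Lambda'-o(1)$ on that event. The same argument applies with the two strategies interchanged. So $z(0)=e^{\eta(\Lambda-\Lambda')}$ satisfies (15). The endpoint 1 is treated in the same way.

*Conclusion.* By (15) and Fatou's lemma, $\int z\,d\mu\le1$ and $\int z^{-1}d\mu\le1$. As $z+z^{-1}\ge2$, we get $z=1$ $\mu$-almost everywhere. Then $\lim Z_t\ge1$ $P$-almost surely, so $Z_t\ge1$ by the supermartingale property. Since $\mathbf EZ_t\le1$, it follows that $Z_t=1$.

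Thus $L=L'$ at every node visited with positive $P$-probability. At these nodes also $p=p'$, because $A$ and $B$ are strictly monotone. A path can leave this set of nodes only from a node with $p=p'\in\{0,1\}$, and from there on the two loss processes agree by (7). So $L=L'$.

The continuity statement of Theorem 2 follows from uniqueness, compactness and Lemma 5. ∎

### 4.5 Proof of Theorem 3

Now $d(p,q)\ge c(p-q)^2$ on all of $[0,1]^2$. For $t=|n|\ge1$ and $f=f(n)$, put

$$G(n)=tH(f)+\psi(f)\ln t.$$

Since $H(f)+H'(f)(\omega-f)=\lambda(\omega,f)$, Taylor's formula gives $G(n+e_\omega)-G(n)=\lambda(\omega,f)+\xi_\omega$, where, uniformly in $f$,

$$\xi_\omega=\frac{\psi(f)-w(f)(\omega-f)^2/2}{t+1}+\psi'(f)(\omega-f)\frac{\ln(t+1)}{t+1}+O\!\left(\frac{\ln(t+1)}{t^2}\right).$$

The two explicit terms cancel in $f\xi_1+(1-f)\xi_0$. Substituting $G$ into the right-hand side of (9) therefore gives

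$$G(n)+\min_r\bigl(d(r,f)+r\xi_1+(1-r)\xi_0\bigr)=G(n)+O\!\left(\frac{\ln^2(t+1)}{t^2}\right).\tag{16}$$

Apply Lemma 6 with $\Theta=[0,1]$ and $g=\psi\ln T$. At level $T$,

$$F-G=\min_\theta\bigl(Td(f,\theta)+(\psi(\theta)-\psi(f))\ln T\bigr)=O(\ln^2T/T).$$

Recursion (9) does not increase uniform distances, and the errors in (16) are summable. So $F-G$ is bounded on levels $1,\dots,T$, and $F(0)$ is bounded, uniformly in $T$. Any limit point of these strategies as $T\to\infty$ is order-independent and satisfies (5).

Let $L$ be such a limit point. By Lemma 4(a), $p(n)-f(n)=O(\sqrt{\ln(t+1)/t})$ at all nodes. By (7), no prediction equals 0 or 1, so every node has positive probability. By (11), $\mathbf E(|\theta_\infty-f_t|\mid n_t)\to0$ uniformly in $n_t$. Hence $P(\theta_\infty\in J)>0$.

For any strategy $L'$, Lemma 1 shows that $L-L'$ is $P$-almost surely bounded above. In particular it is bounded above on some sequence with limiting frequency in $J$. ∎

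### 4.6 Proof of Theorem 4

**Lemma 8** *Let $L$ and $L'$ be order-independent strategies in a regular game with bounded losses.*

*(a) If $L'-L$ is constant on a quadrant $v+\mathbb N^2$, then $L'=L$.*

*(b) If $L-L_\theta$ is bounded, then $L=L_\theta$.*

**Proof** (a) Let $c$ be the constant. By Lemma 2, $(L'-L)(n_t)$ has $P$-almost surely the same limit as $(L'-L)(n_t+v)$, namely $c$. Lemma 1 gives $c\ge0$, and by symmetry $c=0$. Applying this to the shifts at an arbitrary node $n$ gives $(L'-L)(n)=c=0$.

(b) Lemma 2 with $L'=L_\theta$ gives $\theta_\infty=\theta$ almost surely. Now use the uniqueness in Theorem 2. ∎

Let $\gamma_a(s)$ be the prediction for signal $a$ after history $s$. For distinct signals $a$ and $b$, write

$$L(s,(a,y),(b,y'))=C-2\alpha y-2\beta y'-2\sigma yy',\qquad y,y'\in\{-1,1\}.$$

The prediction for $b$ after $(a,y)$ is $\beta+\sigma y$. Removing the two observations in turn, we find

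$$\gamma_a(s)=\alpha+\beta\sigma,\qquad L(s)=C-2-\beta^2-\sigma^2-(\alpha+\beta\sigma)^2.$$

Removing them in the opposite order gives $\gamma_b(s)=\beta+\alpha\sigma$ and the same formula for $L(s)$ with $\alpha$ and $\beta$ interchanged. Hence $\sigma^2(\alpha^2-\beta^2)=0$.

Say that $a$ and $b$ are *linked at $s$* if $\sigma\ne0$. In that case

$$|\gamma_a(s)|=|\gamma_b(s)|.\tag{17}$$

Observing $(a,y)$ changes the prediction for $b$ by $\sigma(y-\alpha)$. Since $\alpha\pm\sigma$ are predictions, $\sigma\neq0$ implies $|\alpha|<1$. So if the signals are linked, both responses at $a$ change $\gamma_b$; otherwise neither does.

Extending $s$ by observations with signal $a$ defines an order-independent binary strategy, the *$a$-strategy at $s$*. We write $s+n$ for the history at its node $n$. Call $n$ *central* if

$$\gamma_a(s+n+e_0)<0<\gamma_a(s+n+e_1).$$

By Lemma 3, each level contains at most one central node.

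**Lemma 9** *If $a$ and $b$ are linked at $s$, they are linked at $s+n$ for every noncentral node $n$ of the $a$-strategy at $s$.*

**Proof** Call $n$ linked if the signals are linked at $s+n$. We will use the identity

$$4\gamma_b(s+n)=L(s+n,(b,-1))-L(s+n,(b,1)).\tag{18}$$

Let $n$ be unlinked. Then $\gamma_b$ has the same value at $n$, $n+e_0$ and $n+e_1$. If it has that value at $n+e_0+e_1$ too, both successors of $n$ are unlinked. Otherwise both are linked.

We claim that in the second case $n$ is central. By (17), the values of $\gamma_a$ at the two successors are equal or opposite. Suppose they are equal. Then (6) and Lemma 3 show inductively that the $a$-strategy at $s+n$ is constant. The $a$-strategies at $(s+n,(b,\pm1))$ have loss processes within a bounded distance of it, so they equal it by Lemma 8(b). By (18), $\gamma_b$ is constant on $n+\mathbb N^2$, although the successors are linked. This contradiction proves the claim.

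Now let $n$ be unlinked and noncentral. Assume $\gamma_a(s+n+e_0)\ge0$; the case $\gamma_a(s+n+e_1)\le0$ is symmetric. By monotonicity no node $n+je_1$ is central, so this whole row is unlinked. The two successors of an unlinked node have the same status, so the next row is unlinked as well. Continuing, all of $n+\mathbb N^2$ is unlinked.

Thus $\gamma_b$ is constant on this quadrant. By (18) and Lemma 8(a), it is constant on $\mathbb N^2$. This contradicts the link at $s$. ∎

Suppose first that some signals $a\ne b$ are linked at some $s$. Continue $s$ with iid pairs, in which the signal is $a$ or $b$ with equal probabilities and the mean of the response equals the signal. Let $n^a$ and $n^b$ be the response counts for the two signals after $t$ further trials.

Apply Lemma 9 twice. Equality (17) holds at the current history unless $n^a$ is central for the $a$-strategy at $s$, or $n^b$ is central for the $b$-strategy at $s+n^a$. Given their levels, $n^a$ and $n^b$ are independent and binomial, so these exceptions have probability $o(1)$. When (17) holds, the expected excess loss over the expert $\theta=1$ at the next trial is

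$$\tfrac12\left((\gamma_a-a)^2+(\gamma_b-b)^2\right)\ge\tfrac14(a-b)^2.$$

The expected regret after $T$ trials is therefore at least $(a-b)^2T/4-o(T)$.

Suppose instead that no two signals are ever linked. Take distinct $x_t\in[1/2,1)$; the predictions for them do not depend on the responses. Let all responses equal one random sign. Statistician's expected loss is at least $T$, while the better expert loses at most $T/4$. In both cases some individual sequence has the required regret. ∎

## 5 Review of literature

### 5.1 Order independence

For the log loss, Theorem 2 is de Finetti's theorem [6]. Order independence is also known to govern when minimax log-loss strategies can do without the horizon; see Bartlett et al [2].

The closest work on other losses that we know of is by Fong and Holmes [8]. They update a prior by exponential weights and consider scores of the form $\ln\int g(\text{loss})\,d(\text{posterior})$. Their coherence requirement, which implies order independence, forces $g$ to be exponential. In our terms they arrive at (1). They also observe that other prequential scores depend on the order; such scores are used, for example, by Dawid and Musio [5]. We fix the loss function and leave the update rule free. Theorem 2 shows that order independence is then available in every regular binary game, for every prior.

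### 5.2 Competitive prediction

The bound (3) for the AA is due to Vovk; see [16]. Freund [9] studied worst-case regret against constant experts on binary sequences. Backward induction as in Lemma 6 is standard, and it yields the minimax square-loss strategies of Takimoto and Warmuth [15] and Bartlett et al [3]. Such equalizing strategies can be order-independent up to a horizon fixed in advance, whereas our question concerns a single strategy at all horizons. The lower bound in Theorem 3 is of a familiar Bayesian kind (cf [16, Subsection 4.3]); the point of that theorem is the strategy attaining (5).

Lemma 1 comes from Chernov et al [4]. For the integral representation of binary losses see Schervish [13], and for the mixability criterion see van Erven et al [7].

### 5.3 Borrowed ideas

Equation (2) is the upwind difference scheme for Burgers' equation, and Lemma 3 is a counterpart of Oleinik's one-sided inequality. Bounded entire solutions of the viscous Burgers equation are parametrized by probability measures; see Gallay and Scheel [10] and the references there. That representation uses the Cole–Hopf linearization, and in this respect it corresponds to the log-loss game. It suggested the form of Theorem 2.

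The comparison with shifts in Lemma 2 resembles martingale proofs of the Choquet–Deny theorem [14]. The choice of $g$ in Subsection 4.2 follows the usual method of prescribing masses in semi-discrete transport [1].

## 6 Discussion

In regular binary games, the symmetry that characterizes Bayesian mixtures still selects exactly one strategy for each prior, and it implies the AA's guarantee. Two simple examples, in addition to Theorem 4, show where this stops.

**Remark 1** In the binary absolute-loss game, which is not perfectly mixable, (2) becomes $2p=p_0+p_1$. Iterating, $p_0$ and $p_1$ are averages of the same bounded function over two binomial distributions that differ by a unit shift. These distributions merge in total variation. So only constant strategies are order-independent.

**Remark 2** Allow the response 0 as well as $\pm1$ in the square-loss game. Then $L-\sum y_t^2$ is affine in the last response, and so, under order independence, in each response. It follows that both $\gamma_T$ and $\gamma_T^2$ are affine in each earlier response. Hence $\gamma_T$ does not depend on the data.

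We leave two questions open. For three or more outcomes we have proved Theorem 1 but not the classification. Step 4 of Lemma 7 uses the fact that a binary loss is locally proportional to the log loss, which generally fails in higher dimensions. We also have no closed form for $L^\mu$ outside the log-loss game, and no rate of convergence for the approximations of Subsection 4.2.
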